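# Gaussian sparse linear regression – in the linear regime the exact ML cannot break the ideal ML barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic [1] measures the CLuP algorithm for sparse regression against the *ideal ML*, which is least squares on the true support. That paper asserts, without proof, that maximum likelihood (ML) estimation cannot beat this benchmark. We prove the assertion in a stronger form. The setting is an $m\times n$ i.i.d. Gaussian design, Gaussian noise of fixed level $\sigma$, a signal of norm at most one, and sparsity $k$, with $m/n\to\alpha$, $k/n\to\beta$ and $0<\beta<\min(\alpha,1)$.

At every such signal, the squared error of the exact ML (best subset selection) is asymptotically at least $\max\{k\sigma^2,\ m\sigma^2-\mathrm{RSS}\}/(m-k)$, where RSS is its residual sum of squares. Thus whatever the search over supports gains in fit is paid back in estimation error. The bound also holds for every near-maximizer of the likelihood, and no replica symmetry is assumed. For $k$-sparse signals we deduce that the exact ML is strictly worse than the ideal ML at every $\sigma>0$. As $\sigma\to0$, after $n\to\infty$, the gap is at least $\exp\big(-(1+o(1))\frac{\alpha-\beta}{8\beta\sigma^2}\big)$. Unit signals with equal nonzero magnitudes attain this exponent.

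**Index Terms: Sparse regression; ML estimation; Best subset selection; Oracle bound; Ruelle probability cascades.**

## 1 Introduction

We consider the linear regression model
$$y=Ax_{sol}+\sigma v. \tag{1}$$
The following assumptions hold throughout. The entries of $A\in\mathbb R^{m\times n}$ and $v\in\mathbb R^m$ are independent standard normals. The vector $x_{sol}$ is deterministic, with Euclidean norm $\|x_{sol}\|\le1$. The noise level $\sigma>0$ is fixed while $n\to\infty$, $m/n\to\alpha$ and $k/n\to\beta$, where $0<\beta<\min(\alpha,1)$. We write "whp" for "with probability tending to one".

Let $\mathcal X$ be the set of vectors with at most $k$ nonzero entries. The *exact ML* estimate and its error are
$$\hat x=\arg\min_{x\in\mathcal X}\|y-Ax\|,\qquad \delta_{ml}=\|\hat x-x_{sol}\|.$$
We call $x\in\mathcal X$ an *$\eta$-ML solution* if $\|y-Ax\|^2\le\|y-A\hat x\|^2+\eta m$. For a set $T$ of columns, $\mathrm{RSS}(T)$ is the residual sum of squares of the least squares fit on $T$. The optimal set of size $k$ is $\hat T$.

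If $x_{sol}$ is supported in a set $S$ of size $k$, the *ideal ML* estimate $\bar x$ is the least squares fit on $S$. Put $\delta_{iml}=\|\bar x-x_{sol}\|$. Standard Wishart calculations give, in probability,
$$\delta_{iml}^2\to\frac{\beta\sigma^2}{\alpha-\beta},\qquad \frac{\mathrm{RSS}(S)}{m-k}\to\sigma^2. \tag{2}$$

### 1.1 Exact versus ideal ML

Call $x_{sol}$ *flat* if it has $k$ nonzero entries, all of magnitude $1/\sqrt k$. For flat signals, the random duality calculation in [1] shows that the predicted error of optimally tuned CLuP matches (2) as $\sigma\to0$. That paper regards this as the best possible outcome and calls the ideal ML "unbreakable" within ML estimation. We ask whether this is true, and how close a perfect ML solver would come.

The usual justification of the benchmark is the constrained Cramér–Rao bound [2], which is attained at diverging signal-to-noise ratio [2,3]. It applies to unbiased estimators, whereas $\hat x$ is biased. Minimax and Bayes lower bounds do not apply at an individual signal. Other estimators do beat (2) at some signals, as the zero estimator does at weak ones. Moreover, $\hat x$ sets to zero true coordinates that it would otherwise estimate with the wrong sign, which reduces part of its error.

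Earlier work on $\hat x$ includes support recovery bounds [4,5], lower bounds up to constants for weak signals [6], and non-rigorous replica calculations [7]. Searching over supports is known to increase the degrees of freedom of the Lagrangian form of $\hat x$ [8,9], but this does not give the oracle bound on its error.

Two lines of work give exact constants in the linear regime. The first treats convex programs [10,11]. The second treats nonconvex programs under stability conditions of replica symmetric type [12,13]. The ML problem is combinatorial, and we impose no such condition. We know of no earlier lower bound on $\delta_{ml}$ that has the sharp constant and holds at every signal.

We prove that whp every $\eta$-ML solution satisfies
$$\|x-x_{sol}\|^2\ \ge\ \frac{\max\{k\sigma^2,\ m\sigma^2-\|y-Ax\|^2\}}{m-k}-C\eta^{1/3}, \tag{3}$$
for each fixed $\eta\in(0,1]$, with $C=C(\alpha,\beta,\sigma)$ (Theorem 3). The signal need not be sparse. If it is $k$-sparse, then (2) and (3) give
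$$\delta_{ml}^2\ \ge\ \delta_{iml}^2+\frac{\mathrm{RSS}(S)-\mathrm{RSS}(\hat T)}{m-k}-o_P(1). \tag{4}$$
Theorem 4 shows that the gap in (4) is always positive and finds its best possible exponent as $\sigma\to0$. Theorem 5 shows that merely having a higher likelihood than $\bar x$ does not force the barrier.

The proof uses the cavity method together with Panchenko's description of perturbed Gibbs measures [14–16]. We never determine the order parameter. Instead we extract two inequalities that hold for every order parameter, one by removing a column of $A$ and one by removing rows.

The paper is organized as follows. We first recall the tools, then carry out the two removals, and finally compute the size of the gap.

## 2 Exact ML – the ideal ML barrier

We begin with the facts about Ruelle's cascades [17] that we need. An *order parameter* is a pair $(q,\zeta)$, where $\zeta$ is the distribution function of a finitely supported law on $[0,q]$. Its cascade is a random probability measure on the leaves of a tree, together with an $\mathbb R^p$-valued Gaussian field $\xi$ on the leaves. If the largest atom $q'$ of $\zeta$ is below $q$, each sample also receives its own independent $N(0,(q-q')I_p)$ term. The fields at independent samples $a,b$ then have covariance $Q_{ab}I_p$, where $Q_{aa}=q$ and $Q_{12}$ has distribution function $\zeta$. We call $(Q_{ab})$ a *cascade array*.

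Choose $0=q_0<\dots<q_l=q$ so that $\zeta$ equals a constant $\zeta_i$ on $[q_i,q_{i+1})$. For a function $f$ with $e^{-C(1+\|h\|^2)}\le f(h)\le C$, set
$$\Phi_l=\log f,\qquad \Phi_i(h)=\frac1{\zeta_i}\log\mathbb E\exp\big(\zeta_i\Phi_{i+1}(h+\sqrt{q_{i+1}-q_i}\,Z)\big).$$
Here $Z$ is standard normal, and the formula means a plain expectation when $\zeta_i=0$.

An array satisfies the *Ghirlanda–Guerra identities* [18] if, for every $N\ge2$, every bounded function $\varphi$ of $(Q_{ab})_{a,b\le N}$ and every continuous $\psi$,
$$\mathbb E\,\varphi\,\psi(Q_{1,N+1})=\frac1N\mathbb E\varphi\ \mathbb E\psi(Q_{12})+\frac1N\sum_{a=2}^N\mathbb E\,\varphi\,\psi(Q_{1a}). \tag{5}$$

**Theorem 1** (Cascades – known facts).

(a) [14, Theorem 2] *Let $\nu$ be a probability measure on the unit sphere of $\mathbb R^d$. Let $g_i$ be independent centered Gaussian fields with covariance $(z\cdot z')^i$, and let $\kappa_i$ be independent and uniform on $[0,1]$. Reweight $\nu$ by $\exp(K\sum_{i\ge1}2^{-i}\kappa_ig_i)$, and let $Q_{ab}$ be the inner products of independent samples. Compute the absolute error in (5) conditionally on $(\kappa_i)$. Its mean tends to zero as $K\to\infty$, uniformly in $d$ and $\nu$.*

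(b) [15], [16, Chapter 2] *A positive semidefinite array that is invariant in law under finite permutations of its indices, has constant diagonal and satisfies (5) is a limit in distribution of cascade arrays.*

(c) [16, Theorem 2.9] *If $\langle\cdot\rangle$ is the average over the cascade, then $\mathbb E\log\langle f(h+\xi)\rangle=\Phi_0(h)$.*

Part (b) combines Panchenko's ultrametricity theorem with Talagrand's positivity principle. For bounded $F$, replace $f$ by $fe^{\lambda F}$ in (c) and differentiate at $\lambda=0$. This gives
$$\mathbb E\frac{\langle (Ff)(h+\xi)\rangle}{\langle f(h+\xi)\rangle}=\mathbb EF(X_l). \tag{6}$$
Here $X_0=h$. Given $X_i$, the law of $X_{i+1}$ is $N(X_i,(q_{i+1}-q_i)I_p)$ reweighted by $e^{\zeta_i\Phi_{i+1}}$.

### 2.1 Basic estimates

Constants $c,C$ depend only on $(\alpha,\beta,\sigma)$, unless a subscript indicates otherwise. Let $a_j$ be the columns of $A$, and fix $\beta<\beta'<\min(\alpha,1)$. Outside an event of exponentially small probability,
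$$\|[A\ v]\|\le C\sqrt n,\qquad \tfrac m2\le\|a_j\|^2\le2m\ \text{ for all } j,\qquad \|Az\|\ge c\sqrt n\,\|z\|\ \text{ if }\|z\|_0\le\beta'n, \tag{7}$$
$$\mathrm{RSS}(T)\ge cm\big(\sigma^2+\|(x_{sol})_{T^c}\|^2\big)\quad\text{for all }|T|=k. \tag{8}$$
The constants in (7) and (8) do not depend on $\sigma$.

For the last bound in (7), take an $\epsilon$-net of the sparse unit vectors, of size at most $2^n(3/\epsilon)^{\beta'n}$. At each net point, $\mathbb P(\|Az\|\le2C\epsilon\sqrt n)\le(C'\epsilon)^m$, so a union bound applies for small $\epsilon$. For (8), note that $\mathrm{RSS}(T)$ is $\sigma^2+\|(x_{sol})_{T^c}\|^2$ times a $\chi^2_{m-k}$ variable, and use $\mathbb P(\chi_d^2\le\epsilon d)\le(e\epsilon)^{d/2}$. We work on the event (7)–(8).

For $\|z\|\le2$ define
$$L(z,k')=\frac1m\min_{\|x\|_0\le k'}\|Az+\sigma v-Ax\|^2,\qquad L(z)=L(z,k).$$
By (7), the minimizers have norm at most $C$ when $k'\le\beta'n$. If $k'\le k+\epsilon n$, keeping only the $k$ largest entries moves a minimizer by at most $C\sqrt\epsilon$. Hence, for all $\epsilon>0$,
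$$L(z)-C\sqrt\epsilon\le L(z,k+\epsilon n)\le L(z). \tag{9}$$
When $x$ is restricted to a fixed ball, $\sqrt{L(z)}$ is a $C/\sqrt n$-Lipschitz function of $(A,v)$. Thus $L(z)-\mathbb EL(z)\to0$ in probability. The same holds if $\mu m\|x-z\|^2$ is added to the objective, with $0<\mu\le1$.

We will use energies of the form
$$H(x)=\|Az+\sigma v-Ax\|^2+\mu m\|x-z_0\|^2+mV(\|x\|_0/n),$$
where $\|z_0\|\le1$, $V$ takes values in $[0,\infty]$, and $V(k/n)=0$. For $t\ge2$, the *Gibbs measure* has density proportional to $e^{-tH/2}$ with respect to $\Pi=(\delta_0+\sqrt n\,\mathrm{Leb})^{\otimes n}$. Its average is written $\langle\cdot\rangle$, and its free energy is $\Psi=-\frac2{tm}\log\int e^{-tH/2}d\Pi$.

Given its support $T$, a sample is Gaussian. It is centered at the minimizer on $T$ of the quadratic part of $H$, and has covariance
$$t^{-1}(A_T^\top A_T+\mu mI)^{-1}. \tag{10}$$
So $H-\inf_TH$ has the law of $\chi^2_{|T|}/t$. The weight of $T$ is $e^{-t\inf_TH/2}$ times a determinant factor that lies between $e^{\pm C_\mu n\log t}$. There are $2^n$ supports, and therefore
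$$|\Psi-\inf H/m|\le\epsilon_t,\qquad H\le\inf H+m\epsilon_t\ \text{ with Gibbs probability at least }1-e^{-n}. \tag{11}$$
Here and below, $\epsilon_t$ denotes a quantity independent of $n$ that tends to zero as $t\to\infty$ with $\mu$ fixed.

For arbitrary $(A,v)$, the same calculation bounds $|\Psi|$ and each Gibbs moment of $H/n$ by a polynomial in $\|[A\ v]\|/\sqrt n$. Exceptional events are therefore negligible in the expectations below. These facts remain true when a few rows or columns are deleted.

### 2.2 A perturbation that produces cascades

Fix $R$, and let $\nu$ be a probability measure on pairs $(w,\omega)\in\mathbb R^d\times[0,1]$ with $\|w\|\le R$. The label $\omega$ will record the support size. Put $z(w)=(w,1)/\sqrt{1+\|w\|^2}$ and
$$\mathcal H_K(w,\omega)=K'\big(\kappa'\min(\|w\|^2,R^2)+\kappa''\omega\big)+K\sum_{i\ge1}2^{-i}\kappa_ig_i(z(w)).$$
The variables $\kappa=(\kappa',\kappa'',\kappa_1,\dots)$ are independent and uniform on $[0,1]$, and $K'=K'(K,R)$ is chosen below. Let $\nu_K$ be $\nu$ reweighted by $e^{\mathcal H_K}$.

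For fixed $K$, all moments of $e^{\pm\mathcal H_K(w,\omega)}$ are bounded, and $(w,\omega)\mapsto\mathcal H_K(w,\omega)$ is Lipschitz into $L^2$. Both bounds are uniform in $d$. Let $\langle\cdot\rangle$ be any average independent of $\mathcal H_K$, and let $\langle\cdot\rangle_K$ be its reweighted version. The Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\langle|U|\rangle_K\le C_{K,R}\,(\mathbb E\langle U^2\rangle)^{1/2}. \tag{12}$$
The same holds for functions of two samples. In particular, negligible events remain negligible.

Let $\nu'$ be $\nu$ reweighted by the first term of $\mathcal H_K$ only. Then
$$\partial_{\kappa'}\int\|w\|^2d\nu'=K'\,\mathrm{Var}_{\nu'}(\|w\|^2).$$
Integrating in $\kappa'$ gives $\mathbb E\,\mathrm{Var}_{\nu'}(\|w\|^2)\le R^2/K'$. Similarly, $\mathbb E\,\mathrm{Var}_{\nu'}(\omega)\le1/K'$. The second term of $\mathcal H_K$ satisfies (12) with a constant independent of $K'$. We can therefore choose $K'$ so large that, under $\nu_K$, both $\|w\|^2$ and $\omega$ are within $1/K$ in mean of their $\nu'$-averages. Given $\nu$, these averages depend only on $\kappa$.

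Call a family of pairs $(f,F)$ of functions on $\mathbb R^p\times[0,1]$ *admissible* if it is equicontinuous on compact sets and, for a single constant $C_0$,
$$e^{-C_0(1+\|\xi\|^2)}\le f(\xi,\omega)\le C_0,\qquad |F|\le C_0.$$

**Lemma 1** (Perturbed measures – cascade approximation). *One can choose $(q,\zeta,\bar\omega)$, depending only on $(\nu,K,\kappa)$, so that the following hold as $K\to\infty$, in probability over $\kappa$ and uniformly in $d$ and $\nu$.*

(a) *Given $\kappa$, consider the law of $((w^a\cdot w^b),(\omega^a))$ for independent samples from $\nu_K$. Its distance, in a fixed metric for weak convergence, from the law of the $(q,\zeta)$ cascade array with all labels equal to $\bar\omega$ tends to zero.*

(b) *Let $\Gamma$ be an independent standard Gaussian $p\times d$ matrix. Uniformly over bounded $h$ and over an admissible family,*
$$\mathbb E\left[\frac{\int (Ff)(h+\Gamma w,\omega)\,d\nu_K}{\int f(h+\Gamma w,\omega)\,d\nu_K}\ \middle|\ \kappa\right]-\mathbb EF(X_l,\bar\omega)\to0,$$
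*where $X$ is the chain in (6) built from $(q,\zeta)$ and $f(\cdot,\bar\omega)$.*

*Proof.* Choose a nearly closest triple from a countable dense set of triples. Suppose (a) fails along a sequence of measures with $K\to\infty$. Apply Theorem 1(a) to the image of $\nu'$ under $z$, for a countable dense family of test functions. By Markov's inequality we can select values of $\kappa$ for which the distance in (a) stays bounded below, while all errors in (5) and the fluctuations of $\|w\|^2$ and $\omega$ tend to zero.

A subsequential limit has a constant diagonal $q$ and constant labels. It satisfies (5) for $(1+Q_{ab})/(1+q)$, and hence for $Q_{ab}$. This contradicts Theorem 1(b).

For (b), replace both integrals by averages over $N$ samples. Each changes by $O(N^{-1/2})$ in $L^2$. By Jensen's inequality, $\mathbb E[-\log\int f\,d\nu_K]$ is bounded above, so the denominator is bounded below in probability. The expected ratio therefore changes by an amount that tends to zero with $N$, uniformly. The same is true for cascades. For fixed $N$, the expected ratio is the mean of a bounded continuous function of the Gram matrix and the labels, and these functions are equicontinuous over the family. Now use (a) and (6). ∎

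We always let $n\to\infty$ first and $K\to\infty$ second. Our measures may give vanishing mass to $\{\|w\|>R\}$. By (12) and the lower bound on the denominator, this mass can be discarded.

### 2.3 Removing a column

The aim of this subsection is to show that a stronger signal is harder to fit. More precisely, for each fixed $s\in[1,2]$,
$$\mathbb EL(sx_{sol})\ge\mathbb EL(x_{sol})-o(1). \tag{13}$$

***Reduction to a free energy.*** At most $n/M^2$ entries of $x_{sol}$ exceed $M/\sqrt n$ in magnitude. Let $z'$ be $x_{sol}$ with these entries set to zero. Then $L(sx_{sol},k+n/M^2)\le L(sz')$, and the same holds with the two vectors exchanged. By (9), $|L(sx_{sol})-L(sz')|\le C/M$. We may therefore assume that $\|x_{sol}\|_\infty\le M/\sqrt n$ for a fixed $M$.

Put $w=sx_{sol}-x$, $r=Aw+\sigma v$ and $\omega=\|x\|_0/n$. Take
$$H=\|r\|^2+\mu m\|x\|^2+mV(\omega),\qquad V(\omega)=\mu^{-1}(\omega-k/n)_+^2.$$
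We have $\inf H/m\le L(sx_{sol})+C\mu$. A minimizer has at most $k+C\sqrt\mu\,n$ nonzero entries, so (9) gives $\inf H/m\ge L(sx_{sol})-C\mu^{1/4}$. By (11), it suffices to prove $\mathbb E\Psi(s)\ge\mathbb E\Psi(1)-o(1)$ for fixed $\mu$ and $t$. Until (13) is proved, constants may also depend on $M$, $\mu$ and $t$.

Let $W=(Ax_{sol})^\top r/m$. Then
$$\Psi'(s)=2\langle W\rangle,\qquad \Psi''(s)=2\|Ax_{sol}\|^2/m-2tm\,\langle(W-\langle W\rangle)^2\rangle.$$
Since $\mathbb E|\Psi'|\le C$, we get $\int_1^2\mathbb E\langle(W-\langle W\rangle)^2\rangle\,ds\le C/n$. Reweight the Gibbs measure by $e^{\mathcal H_K(w,\omega)}$, where $R$ is a large constant that bounds $\|w\|$ under (11). By (12),
$$\int_1^2\big|\mathbb E\langle W\rangle-\mathbb E\langle W\rangle_K\big|\,ds\to0.$$

Now write
$$W=\frac1{sm}\sum_j\theta_jU_j,\qquad \theta_j=s\|a_j\|(x_{sol})_j,\qquad U_j=\frac{a_j^\top r}{\|a_j\|}.$$
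Outside a negligible event, $|\theta_j|\le C$ and $\sum_jU_j^2\le Cn$. Let $U_j^B$ be $U_j$ clipped to $[-B,B]$. Clipping changes $W$ by at most $C/B$. It is therefore enough to show that, for fixed $B$ and uniformly in $s$,
$$\liminf_{K\to\infty}\liminf_{n\to\infty}\frac1n\sum_j\mathbb E\big[\theta_j\langle U_j^B\rangle_K\big]\ge0. \tag{14}$$

***Isolating one coordinate.*** Let $w^{(j)}$ be $w$ with its $j$th entry set to zero, and let $\omega_j=\|x_{-j}\|_0/n$. In the $j$th term of (14), replace $\mathcal H=\mathcal H_K(w,\omega)$ by $\mathcal H'=\mathcal H_K(w^{(j)},\omega_j)$. This changes $\langle U_j^B\rangle_K$ by at most
$$2B\,\langle|e^{\mathcal H}-e^{\mathcal H'}|\rangle\,\langle e^{-\mathcal H}\rangle.$$
The mean of this bound over the perturbation is at most $C_KB(\langle|w_j|\rangle+1/n)$. Its average over $j$ tends to zero, because $\frac1n\sum_j|w_j|\le\|w\|/\sqrt n$.

Let $e=a_j/\|a_j\|$, and let $P$ be the projection onto $e^\perp$. Condition on $a_j$, $PA$ and $Pv$. The variables $Z=e^\top v$ and $\Gamma_i=e^\top a_i$, for $i\ne j$, are still independent standard normals. The vector $Pr$ does not depend on $x_j$, and
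$$U_j=\xi-b,\qquad \xi=\theta_j+\sigma Z+\Gamma w^{(j)},\qquad b=\|a_j\|x_j.$$

Let $\nu$ be the law of $(w^{(j)},\omega_j)$ under the Gibbs measure on $x_{-j}$ with energy $\|Pr\|^2+\mu m\|x_{-j}\|^2+mV(\omega_j)$. It is determined by the variables on which we conditioned. Integrating out $x_j$ multiplies $\nu_K$ by
$$f(\xi,\omega_j)=e^{-t\xi^2/2}+\Lambda(\omega_j)\int e^{-t(\xi-b)^2/2-t\mu'b^2/2}\,db,$$
where
$$\mu'=\frac{\mu m}{\|a_j\|^2},\qquad \Lambda(\omega)=\frac{\sqrt n}{\|a_j\|}\exp\Big(-\frac{tm}2\big[V(\omega+\tfrac1n)-V(\omega)\big]\Big).$$
The function $\Lambda$ is bounded and Lipschitz, uniformly in $n$ and $j$.

Given $x_{-j}$, the variable $U_j$ either equals $\xi$, or is normal with mean $\mu'\xi/(1+\mu')$ and variance $1/(t(1+\mu'))$. The probabilities of these two cases are even in $\xi$. Let $F(\xi,\omega_j)$ be the conditional mean of $U_j^B$. Then $f$ is even in $\xi$, while $F$ is odd in $\xi$ and nonnegative for $\xi>0$. The pairs $(f,F)$ form an admissible family.

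***The sign.*** By Lemma 1(b), up to a vanishing error, the conditional mean of $\langle U_j^B\rangle_K$ is an average of quantities $\mathbb EF(X_l,\bar\omega)$ with $X_0=\theta_j+\sigma Z$. Every $\Phi_i$ is even, because $f$ is even.

Suppose that $\psi$ is bounded, odd and nonnegative on $(0,\infty)$. Let $\phi_i$ be the $N(0,q_{i+1}-q_i)$ density. Then
$$\mathbb E[\psi(X_{i+1})\mid X_i=h]=e^{-\zeta_i\Phi_i(h)}\int_0^\infty\psi(h')e^{\zeta_i\Phi_{i+1}(h')}\big[\phi_i(h'-h)-\phi_i(h'+h)\big]dh'.$$
This is again odd in $h$ and nonnegative for $h>0$. (Reflection arguments of this kind are familiar for the Parisi recursion [19].) Averaging over $\sigma Z$ preserves the same property. Hence
$$\theta_j\,\mathbb EF(X_l,\bar\omega)\ge0$$
for every order parameter. This proves (14), and with it (13). The following theorem records the consequence that we need.

**Theorem 2** (Exact ML – direction of the residual). *There is $C=C(\alpha,\beta,\sigma)$ such that, for each fixed $\eta\in(0,1]$, whp every $\eta$-ML solution $x$ satisfies*
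$$(Ax_{sol})^\top(y-Ax)\ge-C\sqrt\eta\,m.$$

*Proof.* Use $x$ as a candidate in the problem with signal $sx_{sol}$. This gives
$$L(sx_{sol})\le L(x_{sol})+\eta+\frac{2(s-1)}m(Ax_{sol})^\top(y-Ax)+C(s-1)^2.$$
Take $s=1+\sqrt\eta$, and apply (13) and the concentration of $L$. ∎

### 2.4 Removing three rows

We now derive (3). Put $w=x_{sol}-x$ and $r=y-Ax$. For a small fixed $\mu>0$, consider the Gibbs measure on $\{\|x\|_0=k\}$ with energy
$$H=\|r\|^2+\mu m\|w\|^2.$$
Pass to a subsequence along which $L(x_{sol})\to\ell$ and $\inf H/m\to\ell+\mu\Delta$ in probability. By (7) and (8), $\ell\ge c\sigma^2$ and $0\le\Delta\le C$. We will bound $\Delta$ from below. Throughout, $t$ is large in terms of $\mu$.

***Three properties of Gibbs samples.*** Each of the following holds whp over the data and the samples.

First, (11) and $\|r\|^2/m\ge\ell-o_P(1)$ show that $x$ is a $C\mu$-ML solution and that
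$$\|w\|^2\le\Delta+\epsilon_t. \tag{15}$$

Second, given the support $T$, the vector $A_T^\top r+\mu mw_T$ is centered Gaussian with covariance $t^{-1}(A_T^\top A_T+\mu mI)$. Its norm is at most $Cn/\sqrt t$. Hence $|(Ax)^\top r|/m\le C\mu+\epsilon_t$. Since $\sigma v=r+Ax-Ax_{sol}$, Theorem 2 gives
$$Y:=\frac{\sigma v^\top r}m\le\ell+C\sqrt\mu+\epsilon_t=:\sigma^2\bar u. \tag{16}$$

Third, $\mathrm{tr}(A_T^\top A_T+\mu mI)^{-1}$ is a $C_\mu/n$-Lipschitz function of $A_T$. A fixed deviation from its mean has probability $e^{-\Omega(n^2)}$, so it converges uniformly over all $T$ of size $k$. By the Marchenko–Pastur law, its limit is strictly larger than
$$\chi:=\frac\beta{\alpha-\beta}-C\mu>0.$$
Given their supports, the difference of two independent samples is Gaussian. By (10), its covariance has operator norm $O(1/n)$ and a trace whose limit exceeds $2\chi/t$. Chebyshev's inequality gives, for some fixed $\chi'>\chi$,
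$$\|w^1-w^2\|^2\ge2\chi'/t. \tag{17}$$

***The cavity measure.*** Let $\nu$ be the law of $w$ under the Gibbs measure with the first three rows deleted. The deletion does not change $\ell$ or $\Delta$. Indeed, the minimizers of the smaller problems are bounded and independent of these rows, so restoring the rows costs $O_P(1)$. Thus (15) and (17) hold for $\nu$. By (12), they also hold for $\nu_K$, where we use a constant label and a large constant $R$.

Let $(q,\zeta)$ be the order parameter from Lemma 1. It is independent of the three rows. In a cascade array, the analogue of $\frac12\|w^1-w^2\|^2$ is $q-Q_{12}$. So Lemma 1(a), (15) and (17) give, as $n\to\infty$ and then $K\to\infty$,
$$q\le\Delta+\epsilon_t+o_P(1),\qquad \zeta(q_*)=1-o_P(1),\qquad\text{where } q_*:=q-\chi/t. \tag{18}$$
In particular, $q_*\ge0$ whp.

Restoring the three rows multiplies $\nu_K$ by $f(\xi)=e^{-t\|\xi\|^2/2}$. Here $\xi=(r_1,r_2,r_3)=h+\Gamma w$, the matrix $\Gamma$ consists of the three rows, and $h=\sigma(v_1,v_2,v_3)$. Set
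$$D(a)=t\int_a^q\zeta(a')\,da'.$$
Gaussian integration gives
$$\Phi_i(h)=-\frac{t\|h\|^2}{2(1+D(q_i))}+\text{const}.$$
Consequently, $X_i/(1+D(q_i))$ has independent centered Gaussian increments. Their variance per coordinate is
$$\frac{q_{i+1}-q_i}{(1+D(q_i))(1+D(q_{i+1}))}=\int_{q_i}^{q_{i+1}}\frac{da}{(1+D(a))^2}.$$
It follows that
$$X_l\sim N(uh,\lambda I_3),\qquad u=\frac1{1+D(0)},\qquad \lambda=\int_0^q\frac{da}{(1+D(a))^2}. \tag{19}$$

Since $\zeta$ is nondecreasing, $D$ is concave. It therefore lies above its chord on $[0,q_*]$, and
$$\lambda\le\frac{q_*}{(1+D(0))(1+D(q_*))}+\frac\chi t.$$
Also, $D(0)\ge D(q_*)\ge\chi\zeta(q_*)$. Together with (18), this gives
$$u\le\frac1{1+\chi}+o_P(1),\qquad \lambda\le\frac{\Delta u}{1+\chi}+\epsilon_t+o_P(1). \tag{20}$$

***Matching moments.*** The weight $f$ is a decreasing function of $\|\xi\|$, so reweighting by it can only decrease the moments of $\|\xi\|$. Thus every moment of $(r_1,r_2,r_3)$ under $\mathbb E\langle\cdot\rangle_K$ is bounded as $n\to\infty$, uniformly in $K$. The moments in (19) are bounded as well. Lemma 1(b) therefore extends to polynomials in $(h,\xi)$. The rows are exchangeable, so
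$$\mathbb E\big\langle\|r\|^2/m\big\rangle_K=\mathbb E\langle r_1^2\rangle_K=\mathbb E[\sigma^2u^2+\lambda]+o(1),$$
$$\mathbb E\langle Y^3\rangle_K=\mathbb E\Big\langle\prod_{i\le3}\sigma v_ir_i\Big\rangle_K+o(1)=\sigma^6\,\mathbb Eu^3+o(1).$$

We use the third moment because (16) is a one-sided bound. It gives $\mathbb Eu^3\le\bar u^3+o(1)$. Since $u>0$, Hölder's inequality and (20) give
$$\mathbb Eu\le\bar u+o(1),\qquad \mathbb Eu^2\le\bar u\min\Big(\bar u,\frac1{1+\chi}\Big)+o(1).$$
The left side of the first moment identity is at least $\ell-o(1)$. Hence
$$\ell\le\sigma^2\bar u\min\Big(\bar u,\frac1{1+\chi}\Big)+\frac{\Delta\bar u}{1+\chi}+\epsilon_t.$$
Let $t\to\infty$ and divide by $\bar u$. Since $\ell\ge c\sigma^2$, we have $\ell/\bar u\ge\sigma^2-C\sqrt\mu$. Rearranging gives
$$\Delta\ge\frac{\max\{\beta\sigma^2,\ \alpha(\sigma^2-\ell)\}}{\alpha-\beta}-C\sqrt\mu. \tag{21}$$

**Theorem 3** (Exact ML – the barrier). *Under the assumptions of Section 1, there is $C=C(\alpha,\beta,\sigma)$ such that, for each fixed $\eta\in(0,1]$, whp every $\eta$-ML solution $x$ satisfies*
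$$\|x-x_{sol}\|^2\ge\frac{\max\{k\sigma^2,\ m\sigma^2-\|y-Ax\|^2\}}{m-k}-C\eta^{1/3}.$$
*If $x_{sol}$ is $k$-sparse, then (4) holds.*

*Proof.* After enlarging $C$, we may assume that $\eta$ is small. Take $\mu=\eta^{2/3}$. Along the subsequence chosen above, every $\eta$-ML solution satisfies
$$\ell+\mu\Delta\le\ell+\eta+\mu\|x-x_{sol}\|^2+o_P(1),\qquad \|y-Ax\|^2/m\ge\ell-o_P(1).$$
Combined with (21), this proves the bound along that subsequence. The constant does not depend on the subsequence, and every subsequence contains one of this kind. The bound therefore holds along the full sequence. Finally, (4) follows by letting $\eta\to0$ and using (2). ∎

**Remark** (*sharpness*). Theorem 4 below shows that the bound is sharp for flat signals as $\sigma\to0$. It is also sharp when $x_{sol}=0$ and $\alpha\to\infty$. In that case
$$m\sigma^2-\mathrm{RSS}(\hat T)=\|A\hat x\|^2+o_P(n)\ge(\sqrt m-\sqrt n)^2\delta_{ml}^2-o_P(n).$$
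So the bound is within a factor $(\alpha-\beta)/(\sqrt\alpha-1)^2$ of $\delta_{ml}^2$, and this factor tends to one.

### 2.5 Ideal ML – the size of the gap

From now on $x_{sol}$ is supported in $S$, with $|S|=k$, and constants do not depend on $\sigma$. Put
$$\theta^2=\frac{\alpha-\beta}{\beta\sigma^2},\qquad \gamma=e^{-\theta^2/8}.$$

#### 2.5.1 Exchanging columns

Let $\bar r=y-A\bar x$, and define the scores
$$G_j=\frac{\sqrt{m-k}}\sigma\,\bar x_j\quad(j\in S),\qquad G_i=\frac{a_i^\top\bar r}{\sigma\sqrt{m-k}}\quad(i\notin S).$$
The vector $\bar x-x_{sol}$ is rotation invariant in $\mathbb R^S$, and $A_{S^c}$ is independent of $\bar r$. By (2), there are standard Gaussian vectors $Z,Z'$ such that
$$G_S=\frac{\sqrt{m-k}}\sigma(x_{sol})_S+(1+o_P(1))Z,\qquad G_{S^c}=(1+o_P(1))Z'. \tag{22}$$

Take $J\subset S$ and $I\subset S^c$ of equal size, and let $T=(S\setminus J)\cup I$. Let $B$ be $A_{I\cup J}$ projected onto the orthogonal complement of the columns in $S\setminus J$. In a basis of that complement, $B$ is a standard Gaussian $(m-k+|J|)\times2|J|$ matrix.

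Fix $\rho\in(0,1/2)$. Gaussian singular value bounds and a union bound give $\epsilon_0=\epsilon_0(\rho,\alpha,\beta)>0$ with the following property. Whp, for all such $I,J$ of size at most $\epsilon_0n$, the spectrum of $B^\top B/(m-k)$ lies in $[1-\rho,1+\rho]$.

The projection of $y$ onto the same complement is $\bar r+B_J\bar x_J$, and $\bar r$ is orthogonal to the columns of $B_J$. Hence
$$\mathrm{RSS}(T)-\mathrm{RSS}(S)=\min_b\big\{\|B_J\bar x_J-B_Ib\|^2-2b^\top A_I^\top\bar r\big\}. \tag{23}$$
Inserting the spectral bounds gives
$$\frac{\|G_I\|^2}{1+\rho}-(1+\rho)\|G_J\|^2\le\frac{\mathrm{RSS}(S)-\mathrm{RSS}(T)}{\sigma^2}\le\frac{\|G_I\|^2}{1-\rho}-(1-\rho)\|G_J\|^2. \tag{24}$$

#### 2.5.2 Approaching the ideal ML

***Lower bound for every sparse signal.*** Since $\|x_{sol}\|\le1$, at least $k(1-(1+\rho)^{-2})$ of the entries in $S$ have magnitude at most $(1+\rho)/\sqrt k$. Define
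$$\pi_1=\beta\big(1-(1+\rho)^{-2}\big)\,\mathbb P\big(|(1+\rho)\theta+Z_1|\le\theta/2\big),$$
$$\pi_2=(1-\beta)\,\mathbb P\big(|Z_1|\ge(1+2\rho)\theta/2\big),$$
and let $\pi_0=\min(\pi_1/2,\pi_2/2,\epsilon_0)>0$.

By (22), whp we can choose $J$ and $I$ of size $\lceil\pi_0n\rceil-1$ such that $|G_j|\le\theta/2$ on $J$ and $|G_i|\ge(1+2\rho)\theta/2$ on $I$. The left side of (24) is then at least $|J|\rho\theta^2/2$. Therefore, whp,
$$\frac{\mathrm{RSS}(S)-\mathrm{RSS}(\hat T)}{m-k}\ge\frac{\rho\pi_0}{2\beta}-o(1). \tag{25}$$
As $\sigma\to0$ with $\rho$ fixed, $\pi_0=\gamma^{(1+2\rho)^2+o(1)}$.

***Upper bound for flat signals.*** Now let $J=S\setminus\hat T$ and $I=\hat T\setminus S$. From (8) and $\mathrm{RSS}(\hat T)\le\mathrm{RSS}(S)$ we get $|J|\le C\sigma^2n$. So (24) applies to $\hat T$ when $\sigma$ is small, and it gives
$$\|G_I\|\ge(1-\rho)\|G_J\|.$$

Fix $\epsilon\in(0,1)$ and set $\pi_*=\gamma^{1-\epsilon}$. For small $\sigma$, a union bound shows that whp every set of at least $\pi_*n$ coordinates of $Z$ or $Z'$ has root mean square at most
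$$\tau=(1+\rho)\sqrt{2\log(1/\pi_*)}=(1+\rho)\sqrt{1-\epsilon}\,\theta/2.$$
If $|J|\ge\pi_*n$, then (22) would give $\tau+o_P(1)\ge(1-\rho)(\theta-\tau)$. This is false when $\rho$ is small in terms of $\epsilon$. Hence, whp,
$$|I|=|J|\le\pi_*n,\qquad \|G_I\|^2\le Cn\pi_*\log(1/\pi_*). \tag{26}$$

Let $d=\hat x-\bar x$. Both residuals are orthogonal to the columns in $S\setminus J$, so
$$d_{S\setminus J}=-A_{S\setminus J}^+A_{I\cup J}\,d_{I\cup J},$$
where $^+$ denotes the pseudo-inverse. This has two consequences. First, $\|d\|\le C\|d_{I\cup J}\|$, by (7). Second, $d$ lies in a subspace of dimension at most $2\pi_*n$ that is determined by $(A,I,J)$.

The minimum in (23) is nonpositive and is attained at $b=d_I$. Since $d_J=-\bar x_J$,
$$\|Bd_{I\cup J}\|^2\le2\sigma\sqrt{m-k}\,\|d_I\|\,\|G_I\|.$$
With (26), this gives $\|d\|^2\le C\sigma^2\pi_*\log(1/\pi_*)$.

Next, $\bar x_S-(x_{sol})_S=\sigma A_S^+v$, so
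$$d^\top(\bar x-x_{sol})=\sigma\big((A_S^+)^\top d_S\big)^\top v.$$
The vector $(A_S^+)^\top d_S$ has norm at most $C\|d\|/\sqrt n$. It lies in one of at most $\exp(Cn\pi_*\log(1/\pi_*))$ subspaces, each of dimension at most $2\pi_*n$ and each determined by $A$. Whp, the projection of $v$ onto every one of them has squared norm at most $Cn\pi_*\log(1/\pi_*)$. Altogether,
$$\delta_{ml}^2-\delta_{iml}^2=\|d\|^2+2d^\top(\bar x-x_{sol})\le C\sigma^2\pi_*\log(1/\pi_*). \tag{27}$$

**Theorem 4** (Exact versus ideal ML – the gap). *Under the assumptions of Section 1, let $x_{sol}$ be $k$-sparse.*

(a) *For every $\sigma>0$ there is $g=g(\alpha,\beta,\sigma)>0$ such that whp $\delta_{ml}^2\ge\delta_{iml}^2+g$.*

(b) *For every $\epsilon\in(0,1)$ there is $\sigma_0=\sigma_0(\alpha,\beta,\epsilon)>0$ such that, for each fixed $\sigma<\sigma_0$, whp*
$$\delta_{ml}^2-\delta_{iml}^2\ge\exp\Big(-(1+\epsilon)\frac{\alpha-\beta}{8\beta\sigma^2}\Big).$$
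*If $x_{sol}$ is flat, then also whp*
$$\delta_{ml}^2-\delta_{iml}^2\le\exp\Big(-(1-\epsilon)\frac{\alpha-\beta}{8\beta\sigma^2}\Big).$$

*Proof.* The lower bounds follow from (4) and (25), with $\rho=1/4$ for (a) and $\rho$ small for (b). The upper bound is (27), applied with $\epsilon/2$ in place of $\epsilon$. ∎

In the running example of [1], $\alpha=0.5$ and $\beta=0.1625$, so the ideal error is $0.6939\sigma$. The best CLuP prediction in Table 1 of [1] is still $0.7171\sigma$ at $1/\sigma=100$. By Theorem 4, an exact ML solver would bring the excess squared error down to $\exp(-(0.2596\ldots+o(1))/\sigma^2)$ as $\sigma\to0$, and no further. At the level of this exponent, flat signals are the *best* case for the exact ML.

#### 2.5.3 A higher likelihood is not enough

Analyses of least squares often use only the fact that the estimate fits the data at least as well as some reference vector. We show that comparison with $\bar x$ alone cannot give the barrier.

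Let $x_{sol}$ be flat and $\sigma$ small. By (25), (26) and Theorem 4, whp
$$\mathrm{RSS}(S)-\mathrm{RSS}(\hat T)\ge\gamma^{5/4}n,\qquad |S\setminus\hat T|\le\gamma^{3/4}n,\qquad 0\le\delta_{ml}^2-\delta_{iml}^2\le\gamma^{3/4}.$$
Let $d'$ equal $\hat x-x_{sol}$ on $\hat T$ and zero elsewhere. Then
$$c\sigma^2\le\|d'\|^2=\delta_{ml}^2-|S\setminus\hat T|/k\le C.$$

**Theorem 5** (Below the barrier with a higher likelihood). *Under the assumptions of Section 1, let $x_{sol}$ be flat and let $\sigma$ be sufficiently small in terms of $(\alpha,\beta)$. There is $g'=g'(\alpha,\beta,\sigma)>0$ such that whp some $x\in\mathcal X$ satisfies both*
$$\|y-Ax\|^2\le\mathrm{RSS}(S)-g'n\qquad\text{and}\qquad\|x-x_{sol}\|^2\le\delta_{iml}^2-g'.$$

*Proof.* Take $x=\hat x-\gamma^{2/3}d'$, which is supported in $\hat T$. The residual of $\hat x$ is orthogonal to $Ad'$. So the residual sum of squares rises by at most $Cn\gamma^{4/3}$, which is much smaller than $\gamma^{5/4}n$. The squared error falls by at least $\gamma^{2/3}\|d'\|^2\ge c\sigma^2\gamma^{2/3}$, which is much larger than $\gamma^{3/4}$. ∎

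The vector in Theorem 5 is built from $x_{sol}$, so it is not an estimator.

## 3 Conclusion

For i.i.d. Gaussian designs in the linear regime, at bounded signal-to-noise ratio, the ideal ML benchmark of [1] is a true lower bound for the exact ML at every signal. It also binds every algorithm that returns a $k$-sparse vector with residual sum of squares within $o(n)$ of the optimum. For $k$-sparse signals the exact ML never attains the benchmark at positive noise, and we found the best exponential rate at which it can approach it.

These results concern ML solutions. They do not bound penalized or Bayesian estimators, and they do not provide an efficient algorithm. The column argument uses the independence of the columns of $A$. We do not know whether the barrier, stated for prediction error, holds for correlated or deterministic designs.
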